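# From Action Disturbances to Model Errors: A Generic Transfer Theorem for Robust Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust safe reinforcement learning trains a policy in a simulator against an adversary that perturbs the actions, in the hope that the policy will be safe on the real system. However, model errors enter every state equation, while the adversary may act on a single input. This paper closes that gap for almost every smooth discrete-time system, and for almost every control-affine one, on compact regions where the state Jacobian is invertible and the input Jacobian is injective. First, we prove a connecting theorem. Every trajectory with sufficiently small errors, however long, can be replaced by an exact trajectory of bounded length with nearby endpoints and nearby state-input pairs. Second, we deduce that a Lipschitz policy whose safety value has a margin against action disturbances, at a discount factor close enough to one, stays safe forever under all sufficiently small model errors and sensor noise. The thresholds are not explicit, but they are common to all policies with the same margin and Lipschitz bound. If the adversary also perturbs observations, the result holds for all memoryless policies. For the continuous-time frictionless cart-pole with the pole above the horizontal, we prove a rate: a margin $\varepsilon$ tolerates errors of order $\varepsilon^2$.

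## I. Introduction

Safe reinforcement learning (RL) seeks policies that respect a state constraint at every time step. The discounted form of Hamilton-Jacobi reachability analysis [2] turns this requirement into a value function that RL can learn. Li, Hu, Li, Cheng and Wang [1] add an adversary to this formulation and use it to synthesize robust invariant sets. Related adversarial methods appear in [3]–[6].

The purpose of the adversary is transfer. Training takes place in a simulator, and the adversary stands in for whatever the simulator gets wrong. In all three experiments of [1], however, it acts only through the actuators. On the cart-pole, one force represents the errors of four state equations. Tessler et al. [4] observe experimentally that such action disturbances also give robustness to changes of the model. Whether they give a safety guarantee is less clear, since an arbitrarily small error can accumulate over an infinite horizon.

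Existing guarantees are of two main kinds. The first assumes robustness in every direction. Converse barrier theorems start from safety under a full-dimensional ball of disturbances [7], [8], and a recent transfer result for neural value functions requires a strict Hamilton-Jacobi inequality [9]. The second assumes controllability. For controllable linear systems, slack in the input and state constraints absorbs small errors [10]. For nonlinear systems in continuous time, the inner pair condition of Colonius and Kliemann [11] plays this role.

For nonlinear systems the natural argument is to cancel each error through the linearized dynamics. It fails on an open set of systems, which have arbitrarily long trajectories with uncontrollable linearization (Section V-A). Nor can one assume that the closed loop is generic, because the policy is chosen after the system.

This paper shows that transfer nevertheless holds for almost every system, for all policies at once. The key idea is to study the boundary of the set that the adversary can reach. Errors can accumulate only along trajectories that stay on this boundary. We prove that these trajectories carry a single continuous field of inward normals, however irregular the set is. A small smooth push along this field stops the accumulation. The systems on which transfer fails are therefore isolated along suitable lines in the space of systems.

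The contributions are as follows. The first two concern compact regions with invertible state Jacobian and injective input Jacobian.

- We prove a connecting theorem for almost every smooth system and almost every control-affine system, in any state dimension and with as few as one input (Theorem 1).
- For these systems, a margin against action disturbances certifies a Lipschitz policy against all small model errors (Theorem 2). With observation disturbances added, the test applies to every memoryless policy and identifies exactly the states that can be kept safe under small model errors (Theorem 3).
- We show that exceptional systems exist, and we prove a square-root error bound for the continuous-time cart-pole with no genericity assumption (Theorem 4).

The closest analogues of Theorem 1 are the connecting lemma of Bonatti and Crovisier [12] and the weak shadowing theorem of Crovisier [13]. They concern $C^1$-generic diffeomorphisms without inputs. Here one input yields a result in the $C^\infty$ topology that also holds with probability one. Proposition 1 is a discrete-time counterpart of the corank-one theorems in [14], [15]. Lemma 1 is a standard second-order mapping argument [16]. The splicing step in Proposition 2 is inspired by Mather's graph theorem [17].

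## II. Preliminaries

### A. Safety Value Functions

The simulator is
$$x_{t+1}=f(x_t,u_t+a_t),\qquad x_t\in\mathbb R^n,\quad u_t,a_t\in\mathbb R^m,$$
where $1\le m\le n$, $u_t$ is the control input and $a_t$ is the disturbance. Write $v=u+a$ and $z=(x,v)$. The safe set is $S_h=\{x\mid h(x)\ge0\}$, with $h$ bounded. Norms are Euclidean, and $Z^r$ is the open $r$-neighborhood of a set $Z$.

**Definition 1 (safety value function).** Given a policy $\pi:\mathbb R^n\to\mathbb R^m$, bounds $\rho,\sigma\ge0$ and a discount factor $\gamma_h\in(0,1)$, let $V^\pi_{\rho,\sigma}$ be the bounded solution of
$$V(x)=(1-\gamma_h)h(x)+\gamma_h\min\Big\{h(x),\inf_{|a|\le\rho,\ |\hat x-x|\le\sigma}V\big(f(x,\pi(\hat x)+a)\big)\Big\}.\tag{1}$$

The right side is a contraction, so the solution exists and is unique. For $\sigma=0$, (1) is the policy evaluation equation of [1]. For $\sigma>0$, the adversary also perturbs the observation. In neither case does it alter the simulator.

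**Definition 2 (real trajectories).** A real trajectory with tolerance $\delta$ satisfies
$$x_{t+1}=f(x_t,\pi(\hat x_t)+a_t)+d_t,\qquad |a_t|\le\rho,\quad|\hat x_t-x_t|\le\delta,\quad|d_t|\le\delta.\tag{2}$$

The error $d_t\in\mathbb R^n$ may depend on time and on the whole history.

### B. Almost Every System

Throughout, $\mathcal F$ is either of two spaces:

- all $C^\infty$ maps $f:\mathbb R^{n+m}\to\mathbb R^n$;
- all $C^\infty$ control-affine maps $f(x,v)=f_0(x)+f_1(x)v$.

It carries the topology of uniform convergence of each derivative on compact sets.

**Definition 3 (negligible sets).** A closed set $\mathcal C\subset\mathcal F$ is *thin* if there is a finite-dimensional space $\mathcal L\subset\mathcal F$ of polynomial maps such that $\{P\in\mathcal L\mid f+P\in\mathcal C\}$ has Lebesgue measure zero for every $f\in\mathcal F$. A set is *negligible* if countably many thin sets cover it. A property holds for *almost every* $f$ if it fails only on a negligible set.

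Such a property is both Baire generic and prevalent in the sense of [18]. By Fubini's theorem, it holds with probability one for $f+g$, where $f\in\mathcal F$ is arbitrary and $g$ is a random entire power series in all the monomials of $\mathcal F$, with independent coefficients that have densities.

We work in the open region
$$\Omega_f=\{z\mid D_xf(z)\text{ is invertible and }D_vf(z)\text{ is injective}\}.$$
An Euler discretization with independent actuators meets both conditions on any given compact set once the step is small.

## III. Connecting Perturbed Trajectories

This section concerns the system alone and involves no policy.

**Definition 4 (perturbed trajectories).** A *$\delta$-trajectory* of length $\ell\ge0$ in a set $Z$ consists of pairs $z_t=(x_t,v_t)\in Z$ for $0\le t<\ell$ and a final state $x_\ell$, with $|x_{t+1}-f(z_t)|\le\delta$. It is *exact* if $\delta=0$.

**Theorem 1 (connecting theorem).** *Almost every $f\in\mathcal F$ has the following property. For every compact $D\subset\Omega_f$ and $\varepsilon>0$ there are $\delta>0$ and $M\ge1$ such that, for every $\delta$-trajectory $(x_t,v_t)$ in $D$ of any length $\ell$, there is an exact trajectory $(y_s,w_s)$ of length $k\le M$ satisfying:*

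1. *$|y_0-x_0|<\varepsilon$ and $|y_k-x_\ell|<\varepsilon$;*
2. *each pair $(y_s,w_s)$ is within $\varepsilon$ of some pair $(x_t,v_t)$.*

We call this the *connecting property*. All proofs are in the Appendix. Theorem 1 rests on two propositions, which need some notation.

Consider an exact trajectory of length $\ell$ in $\Omega_f$. Put $A_t=D_xf(z_t)$ and $B_t=D_vf(z_t)$. Let $E(x_0,\mathbf v)$ be the final state as a function of the initial state and the input sequence. A *costate* is a sequence of row vectors $p=(p_0,\dots,p_\ell)$ with
$$p_t=p_{t+1}A_t,\qquad p_{t+1}B_t=0.\tag{3}$$
The dimension of the space of costates is the *corank*. It equals the codimension of the range of $D_{\mathbf v}E$.

A *null variation* is an element $\alpha\in\ker D_{\mathbf v}E$. Equivalently, the solution of $\xi_0=0$, $\xi_{t+1}=A_t\xi_t+B_t\alpha_t$ has $\xi_\ell=0$. On null variations we define
$$Q_p(\alpha)=p_\ell D^2_{\mathbf v}E(\alpha,\alpha)=\sum_{t<\ell}p_{t+1}D^2f(z_t)\big((\xi_t,\alpha_t),(\xi_t,\alpha_t)\big).\tag{4}$$

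**Definition 5 (nondegenerate systems).** An exact trajectory is *regular* if its corank is zero. It is a *fold* if its corank is one and $Q_p\not\equiv0$ for $p\ne0$. Otherwise it is *bad*. A system $f$ is *nondegenerate* if for every compact $Z\subset\Omega_f$ there is $N\ge1$ such that no exact trajectory in $Z$ of length at least $N$ is bad.

Along a regular trajectory, small input changes move the endpoint in every direction. Along a fold, they still move it in an open half-space of directions.

**Proposition 1 (generic nondegeneracy).** *Almost every $f\in\mathcal F$ is nondegenerate.*

The next result shows that these half-spaces fit together on the boundary of a reachable set.

**Proposition 2 (inward push).** *Let $f\in\mathcal F$ be nondegenerate. Let $X,W\subset\mathbb R^n$ and $Z\subset\mathbb R^{n+m}$ be compact, and let $r>0$ satisfy $Z^r\subset\Omega_f$. Suppose that no exact trajectory in $Z^r$ goes from $X^r$ to $W^r$. Then there is a polynomial map $P\in\mathcal F$ with rational coefficients such that, for all small $\eta>0$, no $\eta$-trajectory of $f+\eta P$ in $Z$ goes from $X$ to $W$.*

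## IV. Transfer of Safe Policies and the Maximal Robust Invariant Set

Fix a compact set $D\subset\Omega_f$ and $L\ge1$. Call $(\pi,h,\rho)$ *admissible* if $h$ is $L$-Lipschitz, $|h|\le L$, and $(x,\pi(\hat x)+a)\in D$ for all $x\in S_h$, $\hat x\in\mathbb R^n$ and $|a|\le\rho$.

**Theorem 2 (safety transfer).** *Let $f$ have the connecting property, as almost every $f\in\mathcal F$ does. For every compact $D\subset\Omega_f$, $L\ge1$ and $\varepsilon>0$ there are $\delta>0$ and $\gamma_0\in(0,1)$ with the following property. Let $(\pi,h,\rho)$ be admissible, $\gamma_h\in[\gamma_0,1)$ and $\bar x\in\mathbb R^n$. Suppose that one of the following holds:*

*(a) $\pi$ is $L$-Lipschitz, and $V^\pi_{\rho+\varepsilon,0}(x)\ge\varepsilon$ whenever $|x-\bar x|\le\varepsilon$;*

*(b) $\pi$ is arbitrary, and $V^\pi_{\rho+\varepsilon,\varepsilon}(x)\ge\varepsilon$ whenever $|x-\bar x|\le\varepsilon$.*

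*Then every real trajectory (2) with $|x_0-\bar x|\le\delta$ satisfies $h(x_t)\ge\delta$ for all $t\ge0$.*

The exceptional systems, the tolerance $\delta$ and the threshold $\gamma_0$ are all fixed before the policy. The theorem therefore applies to a policy trained on $f$ itself. It also justifies working at one discount factor below one, as is done in [1], when the value has a margin.

Test (b) is also complete. Let $\mathcal U$ be a compact set of control inputs. Define $S^*_\delta$ as the largest $S\subset\{h\ge\delta\}$ such that each $x\in S$ admits $u\in\mathcal U$ with
$$f(x,u+a)+d\in S\quad\text{for all }|a|\le\rho,\ |d|\le\delta.\tag{5}$$
This is the maximal robust invariant set under model errors of size $\delta$.

**Theorem 3 (maximal robust invariant set).** *Let $f$ have the connecting property and let $h$ be bounded and Lipschitz. Suppose that $S_h\times\{u+a\mid u\in\mathcal U,\ |a|\le\rho\}$ is a compact subset of $\Omega_f$. For each state $\bar x$, the following are equivalent:*

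1. *$\bar x$ is interior to $S_\delta^*$ for some $\delta>0$;*
2. *there are a policy $\pi:\mathbb R^n\to\mathcal U$ and $\varepsilon>0$ such that test (b) holds at $\bar x$ for all $\gamma_h$ close to one.*

## V. Case Studies

### A. Two planar systems

Both systems have state $(s,y)$ and are control-affine. The first shows that "almost every" cannot be replaced by "every":
$$s^+=s+v,\qquad y^+=y+y^2-s^2.$$
Let $\pi$ be $-s$ clipped to $[-1,1]$, and let $h=\max\{-1,\ \tfrac14-\max(|s|,|y|)\}$. The set $D=[-\frac14,\frac14]^2\times[-1,1]$ lies in $\Omega_f$.

The box $|s|\le\frac18$, $-\frac18\le y\le0$ is invariant for $|a|\le\frac18$, because $s^+=a$ and $y+y^2$ is increasing there. So test (a) holds at $\bar x=(0,-\frac1{16})$ with $\rho=0$, $\varepsilon=\frac1{16}$ and any $\gamma_h$. Now take $a_t=0$ and add any bias $\delta>0$ to the second equation. Then $y$ grows by at least $\delta$ per step and leaves the safe set.

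The second system shows that uncontrollable linearizations cannot be perturbed away:
$$s^+=s+v,\qquad y^+=y/2-s^2.$$
Its equilibria form the curve $v=0$, $y=-2s^2$, along which $\det[B,AB]=-2s$ changes sign. By the implicit function theorem, the curve and the sign change persist near the origin for all nearby systems. Each of them has a constant trajectory that is not regular at any length.

### B. Cart-pole

Theorem 1 does not decide the behavior of a given mechanical model, so we treat the cart-pole directly, in continuous time. With cart position $q$, pole angle $\theta$, unit pole length, gravity $g>0$, masses $m_c,m_p>0$ and total applied force $u$, its equations are
$$\ddot\theta=g\sin\theta-\ddot q\cos\theta,\qquad u=(m_c+m_p\sin^2\theta)\ddot q+m_p\sin\theta\,(g\cos\theta-\dot\theta^2).$$
Write them as $\dot x=f_{\rm cp}(x,u)$ with $x\in\mathbb R^4$.

**Theorem 4 (square-root bound).** *Let $D$ be a compact set of pairs $(x,u)$ with $|\theta|<\pi/2$. There are $C,\delta_0>0$ such that each $\delta\in(0,\delta_0]$ admits $\lambda\in[1,1+C\delta]$ with the following property. Let $x$ be absolutely continuous and $u$ measurable on an interval $[0,T]$ of any length, with $(x,u)\in D$ and $|\dot x-f_{\rm cp}(x,u)|\le\delta$ almost everywhere. Then there is an exact solution $(x^*,u^*)$ on $[0,T/\lambda]$ with*
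$$|x^*(t)-x(\lambda t)|+|u^*(t)-u(\lambda t)|\le C\sqrt\delta\quad\text{almost everywhere}.$$

For an $L$-Lipschitz policy, $(x^*,u^*)$ is a simulator run with disturbances bounded by $\rho+O(\sqrt\delta)$. Apply this to a real trajectory up to the first time that $h=0$. It follows that an admissible $L$-Lipschitz policy that keeps $h\ge\varepsilon$ from an $\varepsilon$-ball, against forces bounded by $\rho+\varepsilon$, is safe from the center of the ball under errors of size $c\varepsilon^2$. Here $\varepsilon\le1$, and $c>0$ depends only on the model, $D$ and $L$.

The proof uses Kapitza's observation that vibration produces an effective torque [19]. Running the clock faster amounts to increasing gravity, and the adversary imitates this increase by shaking the cart. Varying the shaking and the slow motion of the cart then reproduces the model errors.

**Remark (limitations).** Theorems 1–3 give no rates. They concern memoryless policies and the exact value (1), so the error of a learned critic must be covered by the margin. We do not know whether the observation disturbance in test (b) can be dropped from Theorem 3. Theorem 4 concerns the frictionless continuous-time model, not its numerical implementation in [1].

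## VI. Conclusion

This paper has shown that an adversary confined to the actuators can represent all sufficiently small model errors for the purpose of infinite-horizon safety. The result holds for Lipschitz policies with a margin, on almost every smooth or control-affine system, in compact regions satisfying the two Jacobian conditions. It follows from a connecting theorem that needs only one input. Rates beyond the cart-pole and policies with memory remain open.

## Appendix

We use two facts about exact trajectories in $\Omega_f$. A *piece* is a block of consecutive steps.

**(R)** A nonzero costate has no zero term, so it restricts to a nonzero costate of every piece. A null variation of a piece extends by zero to a null variation of the whole, with the same value of (4). Hence every piece of a bad trajectory is bad.

**(C)** Suppose that systems converge and that their trajectories, of a fixed length, converge to a trajectory in $\Omega_f$. The corank cannot decrease in the limit. If it equals one both along the sequence and in the limit, then the costate lines and the spaces of null variations converge. Hence a limit of bad trajectories is bad.

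### A. Proof of Proposition 1

Let $\mathcal C_i$ be the set of systems that have an infinite exact trajectory with all pieces bad, with $|z_t|\le i$, and with all singular values of $A_t$ and $B_t$ at least $1/i$. By (R), (C) and a diagonal argument, each $\mathcal C_i$ is closed and every degenerate system lies in some $\mathcal C_i$.

Put $K=2n(n+1)$, and let $\mathcal L$ consist of the polynomial maps in $\mathcal F$ of degree at most $6K$. Fix $f\in\mathcal F$. We show that for almost every $P\in\mathcal L$, the system $g=f+P$ has no infinite trajectory in $\Omega_g$ with all pieces bad. This makes each $\mathcal C_i$ thin.

*Step 1: three patterns.* View a finite trajectory as a walk in a graph. The vertices are its $j$ distinct states and the edges are its $k$ distinct pairs. Every infinite trajectory has a piece of one of these types:

- **I.** A path through $K+1$ distinct states, so $k=K$ and $j=k+1$.
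- **II.** A cycle through $k\le K$ distinct states, traversed $n+1$ times, so $j=k$.
- **III.** A walk with $k=j+1\le2K$ and at most two edges leaving each vertex.

Indeed, suppose there is no piece of type I. Then any $K+1$ consecutive states contain a repetition, and a closest repetition gives a cycle through at most $K$ distinct states. If the trajectory follows this cycle for $n+1$ rounds, we have type II. Otherwise it uses a new edge at some vertex of the cycle. Within $K$ further steps it reaches a state already visited since the start of the cycle. Stopping at the first such time gives type III.

There are finitely many such patterns, so fix one.

*Step 2: reduction to a dimension count.* A *placement* assigns distinct states to the vertices and inputs to the edges, so that the pairs $z^e$ are distinct. Placements form an open set of dimension $nj+mk$.

In the full class, let the *jet data* be the 2-jets of $g$ at the pairs. In the control-affine class, let them be the 2-jets of $g_0$ and $g_1$ at the states. Polynomials of degree less than $6K$ interpolate arbitrary 2-jets at up to $2K$ distinct points. Therefore
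$$(P,\text{placement})\longmapsto(\text{placement},\text{jet data})$$
is a submersion.

For a fixed placement, the jet data have three freedoms:

1. The values $g(z^e)$ are arbitrary.
2. With these values and all $B^e=D_vg(z^e)$ fixed, the matrices $A^e=D_xg(z^e)$ are arbitrary.
3. With all other derivatives of order at most two at the pairs fixed, the tensors $H^e=D_x^2g(z^e)$ are arbitrary.

In the control-affine class, this uses that an affine function of $v$ takes arbitrary values at two distinct points.

Let $\Sigma$ be the set of placements and jet data for which the walk is a bad exact trajectory in $\Omega_g$. It is semialgebraic, so it is a finite union of smooth manifolds and its dimension can be bounded fiber by fiber [20]. If $\operatorname{codim}\Sigma>nj+mk$, its preimage has dimension less than $\dim\mathcal L$ and projects to a null set in $\mathcal L$.

Exactness imposes $nk$ independent conditions on the values. It remains to show that, for fixed values and fixed injective $B^e$, badness has codimension greater than
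$$mk+n(j-k).\tag{6}$$

*Step 3: types I and III.* Fix a $c$-dimensional space $\mathcal P_0$ of row vectors and put $\mathcal P_{t+1}=\mathcal P_tA_t^{-1}$. When an edge $e$ is first traversed, $\mathcal P_t$ depends only on earlier edges. Since $B^e$ is injective, the equation $\mathcal P_t(A^e)^{-1}B^e=0$ imposes $cm$ independent conditions on $A^e$. The space $\mathcal P_0$ has $c(n-c)$ parameters. So corank at least $c$ has codimension at least
$$cmk-c(n-c).\tag{7}$$

For type III, (7) with $c=1$ is $mk-n+1$, which exceeds (6).

For type I, (7) with $c=2$ exceeds $mK+n$. Suppose that the corank is one. Divide the path into $2n$ blocks of $n+1$ steps. In each block, choose a nonzero vector in the range of each $B_t$ and transport these vectors to the end of the block. They are linearly dependent. This gives a null variation $\alpha$ of the block whose state variation $\xi$ is not identically zero.

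By (4), $Q_p(\alpha)$ is a nonconstant affine function of the tensors $H^e$, and it involves only the edges of that block. Thus $Q_p\equiv0$ imposes at least $2n$ further independent conditions. The total is at least $mK-(n-1)+2n$, which exceeds (6).

*Step 4: type II.* Let $\Phi$ be the product of the $A_t$ over one round. The initial values of the costates form the space
$$\{p_0\mid p_0\Phi^{-i}G=0,\ 0\le i\le n\},$$
where $G$ collects the matrices $B_t$ of one round, transported to time zero. By the Cayley-Hamilton theorem, this space is invariant under $\Phi$.

If the corank is $c$, there are therefore $c$-dimensional spaces $\mathcal P_t$, indexed modulo $k$, with $\mathcal P_{t+1}B_t=0$ and $\mathcal P_{t+1}A_t=\mathcal P_t$. The first requirement leaves $kc(n-m-c)$ parameters. The second imposes $kc(n-c)$ conditions on the $A^e$. The codimension is at least $cmk$, which exceeds (6) for $c\ge2$. For $c=1$ we need one more condition.

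Extend $A_t,B_t$ periodically to $t\in\mathbb Z$. Among the nonzero finitely supported sequences satisfying $\xi_{t+1}-A_t\xi_t\in\operatorname{range}B_t$, take one whose support lies in a shortest interval $[a,b]$. By the block argument of Step 3, $b-a<n$. After a shift by whole periods, $\xi$ comes from a null variation $\alpha$ of the $n+1$ rounds.

We claim that the vectors $\xi_{a+ik}$ with $a\le a+ik\le b$ are linearly independent. Suppose $\sum_ic_i\xi_{a+ik}=0$, and let $i_0$ be the least index with $c_{i_0}\ne0$. Put $\tilde\xi_t=\sum_ic_i\xi_{t+ik}$ for $t\ge a$, and $\tilde\xi_t=0$ for $t<a$. Since $\tilde\xi_a=0$, this sequence satisfies the same relation and is supported in $[a+1,b]$. Moreover, $\tilde\xi_{b-i_0k}=c_{i_0}\xi_b\ne0$. This contradicts minimality.

Let $e$ be the edge used at time $a$. Its tensor contributes $\sum_ip_{a+ik+1}H^e(\xi_{a+ik},\xi_{a+ik})$ to $Q_p(\alpha)$. By the claim, this is a nonzero linear function of $H^e$. So $Q_p(\alpha)=0$ is the extra condition. ∎

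### B. A Half-Space Lemma

**Lemma 1.** *Let $(\bar x,\bar{\mathbf v})$ generate an exact trajectory of length $\ell$ in $\Omega_f$. Let $(x^i,\mathbf v^i)\to(\bar x,\bar{\mathbf v})$ and $e^i\to0$. Assume one of the following:*

1. *The trajectory is regular.*
2. *It is a fold with a costate $p$ for which $Q_p$ takes a positive value, and $e^i=\eta_i\omega^i$ with $0<\eta_i\to0$, $\omega^i\to\omega$ and $p_\ell\omega>0$.*
3. *It is a fold and $Q_p$ takes both signs.*

*Then there are $\mathbf w^i\to\bar{\mathbf v}$ with $E(x^i,\mathbf w^i)=E(x^i,\mathbf v^i)+e^i$ for all large $i$.*

*Proof.* Case 1 is the implicit function theorem.

In case 2, take a null variation with $Q_p(\alpha)>0$. Let $\mathcal R$ be a subspace that $D_{\mathbf v}E$ maps isomorphically onto $\ker p_\ell$. Consider
$$E(x,\mathbf v+s\alpha+w)=E(x,\mathbf v)+\lambda\omega'$$
in the unknowns $(w,\lambda)\in\mathcal R\times\mathbb R$. The implicit function theorem gives a solution that is smooth in $(s,x,\mathbf v,\omega')$ near $(0,\bar x,\bar{\mathbf v},\omega)$ and vanishes when $s=0$.

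At the base point, one differentiation gives $w_s=0$ and $\lambda_s=0$. A second gives $\lambda_{ss}=Q_p(\alpha)/(p_\ell\omega)>0$. So $\lambda_{ss}\ge2c>0$ on a neighborhood, and there $\lambda(s)+\lambda(-s)\ge2cs^2$. For the parameters $(x^i,\mathbf v^i,\omega^i)$, the intermediate value theorem gives $|s_i|\le\sqrt{\eta_i/c}$ with $\lambda(s_i)=\eta_i$, as required.

In case 3, fix $\omega$ with $p_\ell\omega>0$. The implicit function theorem gives $w^i\to0$ in $\mathcal R$ and $\lambda_i\to0$ with
$$E(x^i,\mathbf v^i+w^i)+\lambda_i\omega=E(x^i,\mathbf v^i)+e^i.$$
Apply case 2 with $(p,\omega)$ to the indices with $\lambda_i>0$, and with $(-p,-\omega)$ to those with $\lambda_i<0$. ∎

### C. Proof of Proposition 2

Let $N$ be given by nondegeneracy for $Z$. Let $O$ be the set of final states of exact trajectories in $Z^r$ that start in $X^r$. It contains $X$, and it is open because $D_xf$ is invertible. Both $O$ and $\overline O$ are preserved by exact steps in $Z^r$. Since $O$ misses the open set $W^r$, we have $\overline O\cap W=\varnothing$.

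A *boundary trajectory* is an exact trajectory in $Z$ with all its states in $\partial O$. Any exact trajectory in $Z$ that starts in $\overline O$ and ends outside $O$ is a boundary trajectory.

*Step 1: a boundary trajectory of length $\ell\ge N$ is a fold with $Q_p$ semidefinite.* It is not bad. If the claim failed, case 1 or 3 of Lemma 1 would apply. Take $x^i\in O$ converging to $x_0$, and put $e^i=x_\ell-E(x^i,\mathbf v)$. For large $i$, the lemma gives an exact trajectory in $Z^r$ from $x^i$ to $x_\ell$. Then $x_\ell\in O$, a contradiction.

Call a nonzero costate *positive* if $Q_p\ge0$. It is unique up to a positive factor. By (R), it restricts to a positive costate of every piece of length at least $N$.

*Step 2: the field of normals.* Let $\Lambda$ be the compact set of midpoints $x_N$ of boundary trajectories of length $2N$. For such a trajectory with positive costate $p$, put
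$$\nu(x_N)=p_N/|p_N|.$$

This depends only on the point $x_N$. Given two such trajectories with the same midpoint, join the first half of one to the second half of the other. The result is a boundary trajectory, and its positive costate restricts to positive costates of both halves. The two values of $\nu$ therefore agree.

The map $\nu$ is continuous. Indeed, let points of $\Lambda$ converge. Along a subsequence, their trajectories and normalized positive costates converge. The limit is a boundary trajectory, so it has corank one. By (C), the limit costate is positive.

Extend $\nu^{\mathsf T}$ to a continuous vector field $Y$ on $\mathbb R^n$, with $Y=0$ if $\Lambda$ is empty. The map $z\mapsto D_xf(z)Y(x)$ is affine in $v$ whenever $f$ is. Approximating a large multiple of it on $Z$ gives a rational polynomial $P\in\mathcal F$ with
$$\nu(x)\,D_xf(z)^{-1}\zeta\ge1\quad\text{whenever }z=(x,v)\in Z,\ x\in\Lambda,\ |\zeta-P(z)|\le1.\tag{8}$$

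An $\eta$-trajectory of $f+\eta P$ has the form
$$x_{t+1}=f(z_t)+\eta\zeta_t,\qquad|\zeta_t-P(z_t)|\le1.\tag{9}$$

*Step 3: for small $\eta$, a trajectory (9) in $Z$ that starts in $X$ never has $2N$ consecutive states outside $O$.* Suppose this fails for a sequence $\eta_i\to0$. In each trajectory, shift time so that the first such block occupies the times $1,\dots,2N$. Then $x_0\in O$.

If the trajectory starts after time $-N$, let $-\ell$ be its starting time. Otherwise let $-\ell$ be the last time at or before $-N$ at which the state is in $O$. In both cases $\ell\le3N$.

Pass to a subsequence on which the case and $\ell$ are constant, and on which $z_t$ and $\zeta_t$ converge for $-\ell\le t<2N$. The limit $(\bar x_t,\bar v_t)$ is an exact trajectory of $f$ in $Z$ that starts in $\overline O$ and ends outside $O$. It is therefore a boundary trajectory. It cannot start in $X\subset O$, so we are in the second case and $\ell\ge N$.

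Let $p$ be its positive costate. For $0\le t<N$ we have $\bar x_t\in\Lambda$ and $p_t=|p_t|\nu(\bar x_t)$. For the $i$-th trajectory put
$$e^i=x_N-E(x_0,v_0,\dots,v_{N-1}),$$
where $E$ is the endpoint map of $f$. Taylor's formula and (9) give
$$e^i/\eta_i\to\omega=\sum_{t=0}^{N-1}A_{N-1}\cdots A_{t+1}\bar\zeta_t.$$
By (3) and (8),
$$p_N\omega=\sum_{t=0}^{N-1}p_{t+1}\bar\zeta_t=\sum_{t=0}^{N-1}|p_t|\,\nu(\bar x_t)A_t^{-1}\bar\zeta_t>0.$$
Apply case 2 of Lemma 1 to the piece from time $0$ to time $N$. For large $i$, it gives an exact trajectory of $f$ in $Z^r$ from $x_0$ to $x_N$. Hence $x_N\in O$, a contradiction.

*Step 4: conclusion.* Suppose that trajectories (9) in $Z$ go from $X$ to $W$ for a sequence $\eta_i\to0$. By Step 3, each visits $O$ within its last $2N$ states. A subsequential limit of these final pieces is an exact trajectory in $Z$ from $\overline O$ to $W$. This contradicts $\overline O\cap W=\varnothing$. ∎

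### D. Proof of Theorem 1

A *specification* is a tuple $(X,Z,W,r)$, where $X,Z,W$ are nonempty finite unions of closed rational cubes and $r>0$ is rational. There are countably many specifications.

Call a nondegenerate $f$ *exceptional* for a specification if it meets the hypotheses of Proposition 2 and yet has $\delta$-trajectories in $Z$ from $X$ to $W$ for every $\delta>0$. Fix the specification. Let $\mathcal E_{P,k}$ be the set of exceptional systems for which the conclusion of Proposition 2 holds with the rational polynomial $P$ and all $\eta\in(0,1/k)$. These countably many sets cover the exceptional systems.

For $f,g\in\mathcal E_{P,k}$ and $0<\eta<1/k$,
$$\max_Z|g-f-\eta P|\ge\eta.\tag{10}$$
Otherwise, for small $\delta$, a $\delta$-trajectory of $g$ in $Z$ from $X$ to $W$ would be an $\eta$-trajectory of $f+\eta P$.

Inequality (10) passes to the closure of $\mathcal E_{P,k}$. That closure therefore never contains both $f$ and $f+\eta P$ with $0<\eta<1/k$. It meets each line parallel to $P$ in a countable set, so it is thin. Together with Proposition 1, this shows that almost every $f$ is nondegenerate and is exceptional for no specification.

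Fix such an $f$, and let $D$ and $\varepsilon$ be given. Choose a rational $r$ with $0<2r\le\varepsilon$ and $D^{2r}\subset\Omega_f$. Tile $\mathbb R^n$ and $\mathbb R^{n+m}$ by grids of rational cubes of diameter less than $r$.

Trajectories of length zero are already exact. To a $1$-trajectory in $D$ of positive length, associate the unions $X$, $Z$ and $W$ of the cubes that contain its initial state, one of its pairs, and its final state, respectively. Only finitely many specifications arise. For each, at least one of the following holds:

- There is an exact trajectory in $Z^r$ from $X^r$ to $W^r$. Fix one.
- There is $\delta'>0$ such that no $\delta'$-trajectory in $Z$ goes from $X$ to $W$.

Let $M\ge1$ bound the lengths of the fixed trajectories, and let $\delta\in(0,1]$ be below all the $\delta'$. The specification of any $\delta$-trajectory in $D$ falls under the first alternative. Its fixed exact trajectory satisfies both conclusions. ∎

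### E. Proof of Theorem 2

Put $r=\varepsilon/(4L)$. Apply the connecting property with accuracy $r$ to obtain $\delta\le r$ and $M$. Choose $\gamma_0$ with $2LM(1-\gamma_0)\le\varepsilon/2$.

Suppose a real trajectory first has $h(x_\ell)<\delta$ at time $\ell$. With $v_t=\pi(\hat x_t)+a_t$, its first $\ell$ steps form a $\delta$-trajectory in $D$. Let $(y_s,w_s)$ be the corresponding exact trajectory, of length $k\le M$. Then
$$|y_0-\bar x|\le2r\le\varepsilon,\qquad h(y_k)<\delta+Lr\le\varepsilon/2.$$

For each $s<k$ there is $t$ with $|\hat x_t-y_s|\le2r$ and $|w_s-\pi(\hat x_t)|\le\rho+r$. In case (b), the adversary in (1) can therefore produce the input $w_s$ at the state $y_s$. In case (a) it can too, because
$$|w_s-\pi(y_s)|\le\rho+r+2Lr\le\rho+\varepsilon.$$

Let $V$ be the value function of the test. Equation (1) gives $|V|\le L$, $V\le h$, and
$$V(y_s)\le(1-\gamma_h)h(y_s)+\gamma_hV(y_{s+1})\le V(y_{s+1})+2L(1-\gamma_h).$$
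Hence $V(y_0)\le h(y_k)+2LM(1-\gamma_h)<\varepsilon$, which contradicts the test. ∎

### F. Proof of Theorem 3

Assume statement 2, and take $\delta$ from Theorem 2. The states visited by real trajectories that start within $\delta$ of $\bar x$ form a subset of $\{h\ge\delta\}$ satisfying (5). This gives statement 1.

Conversely, let $\bar x$ be interior to $S=S^*_\delta$, and choose $\pi_0:S\to\mathcal U$ realizing (5). Let $\varepsilon\in(0,\delta]$ be small. For each $\hat x$ that has a point of $S$ within distance $\varepsilon$, pick such a point $x^\sharp$ and put $\pi(\hat x)=\pi_0(x^\sharp)$. Define $\pi$ arbitrarily in $\mathcal U$ elsewhere.

Let $x\in S$, $|\hat x-x|\le\varepsilon$ and $|a|\le\rho+\varepsilon$. Then $|x^\sharp-x|\le2\varepsilon$, and $a$ is within $\varepsilon$ of some $a'$ with $|a'|\le\rho$. For small $\varepsilon$, uniform continuity puts $f(x,\pi(\hat x)+a)$ within $\delta$ of $f(x^\sharp,\pi_0(x^\sharp)+a')$, and hence in $S$.

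The contraction (1) thus preserves the bounded functions that are at least $\delta$ on $S$. So $V^\pi_{\rho+\varepsilon,\varepsilon}\ge\delta$ on $S$ for every $\gamma_h$. For small $\varepsilon$, the set $S$ contains the $\varepsilon$-ball around $\bar x$. ∎

### G. Proof of Theorem 4

*Step 1: coordinates and clock.* Put $s=\dot q$, $\mu=\dot\theta+s\cos\theta$ and $y=(q,\theta,\mu)$, and use $v=\ddot q$ as the input. This is a smooth invertible change of the state-input variables. The equations become
$$\dot s=v,\qquad\dot y=F(y,s)=\big(s,\ \mu-s\cos\theta,\ \sin\theta\,(g-s\mu+s^2\cos\theta)\big).$$
Absorb the error in the first equation into $v$. With $b=(0,0,\sin\theta)^{\mathsf T}$,
$$F(y,s+\sigma)=F(y,s)+F_s\sigma+b\cos\theta\,\sigma^2.\tag{11}$$

Let $\eta=C_1\delta$ and $\lambda^2=1+\eta/g$, where $C_1$ is a large constant. Replace $(q,\theta,s,\mu,v)(t)$ by $(q,\theta,\lambda s,\lambda\mu,\lambda^2v)(\lambda t)$. Apart from the change of clock, this moves each pair by $O(\eta)$. It replaces $g$ by $g+\eta$, so the new trajectory satisfies
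$$\dot y=F(y,s)+\eta b+d,\qquad|d|\le c\eta,$$
where $c=O(1/C_1)\le1$. The function $s$ has a uniform Lipschitz bound.

Divide time into windows of a small fixed length $\tau$. Complete the last window with $v=0$ and $d=0$. For small $\tau$ and $\eta$, everything stays in a fixed compact subset of $\{|\theta|<\pi/2\}$.

It suffices to find, on each window $[0,\tau]$, a Lipschitz function $\sigma$ with $\sigma(0)=\sigma(\tau)=0$ and $|\dot\sigma|=O(\sqrt\eta)$ such that the solution of
$$\dot y^*=F(y^*,s+\sigma),\qquad y^*(0)=y(0),$$
has $y^*(\tau)=y(\tau)$. The windows then join into an exact solution with cart velocity $s+\sigma$ and input $v+\dot\sigma$.

*Step 2: a Gramian.* Evaluate $F_y$, $F_s$ and $b$ along $(y,s)$. Define $\dot\Psi=-\Psi F_y$, $\Psi(0)=I$, and
$$\Gamma=\int_0^\tau\Psi\big(t(\tau-t)F_sF_s^{\mathsf T}+bb^{\mathsf T}\big)\Psi^{\mathsf T}dt.$$
We claim that $\Gamma$ is uniformly positive definite for small $\eta$. Otherwise the Arzelà-Ascoli theorem gives a solution of $\dot y=F(y,s)$ and a nonzero row vector $p(t)=(p_1,p_2,p_3)$ with $\dot p=-pF_y$ and $pF_s\equiv pb\equiv0$. These equations imply
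$$p_3\sin\theta=0,\qquad p_1=p_2\cos\theta,\qquad\dot p_1=0,\qquad\dot p_3=-p_2.$$
On an interval where $p_3\ne0$ we have $\theta=0$, so $\mu=s$ and $p_2$ is constant. But there $\dot p_2=-gp_3\ne0$. Hence $p_3\equiv0$, and then $p_2\equiv p_1\equiv0$, a contradiction.

*Step 3: shaking the cart.* Divide the window into intervals $I_j$ of equal length $\Delta$. In the span of the first four sine modes on $I_j$, choose $\alpha_j$ with mean square one and
$$\int_{I_j}\Psi F_s\,\alpha_j\,dt=0.\tag{12}$$
This is possible because (12) consists of three linear conditions. Each $\alpha_j$ vanishes at the ends of $I_j$, with $\alpha_j=O(1)$ and $\dot\alpha_j=O(1/\Delta)$.

Fix $r_0\in(0,1]$, uniformly over trajectories, so that $|\xi^{\mathsf T}\Psi b|\le1$ for all $\xi\in\mathbb R^3$ with $|\xi|\le r_0$. Let $\kappa_j\ge0$ be the value of $(1+\xi^{\mathsf T}\Psi b)/\cos\theta$ at the left end of $I_j$. Set
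$$\sigma=\sqrt{\eta\kappa_j}\,\alpha_j+\eta\,t(\tau-t)\,\xi^{\mathsf T}\Psi F_s\quad\text{on }I_j.$$
By (11), the difference $e=y^*-y$ satisfies
$$\Psi(t)e(t)=\int_0^t\Psi\big(F_s\sigma+b\cos\theta\,\sigma^2-\eta b-d+R\big),\qquad R=O(|e|^2+|e||\sigma|).\tag{13}$$

Below, implied constants do not depend on $\Delta$, $c$, $\eta$ or $\xi$. Grönwall's inequality gives $e=O(\sqrt\eta)$. Then (12) and (13) give $e=O(\Delta\sqrt\eta+\eta)$, so $R=O(\eta\Delta+\eta^{3/2})$. Since each $\alpha_j$ has mean square one,
$$\int_0^\tau\Psi b\cos\theta\,\sigma^2dt=\eta\int_0^\tau\Psi b\,(1+\xi^{\mathsf T}\Psi b)\,dt+O(\eta\Delta+\eta^{3/2}).$$
Substituting in (13) gives
$$\Psi(\tau)e(\tau)/\eta=\Gamma\xi+O(\Delta+c+\sqrt\eta).$$

Fix $\Delta$ and $c$ small, and then take $\delta_0$ small. The continuous map $\xi\mapsto\xi-\Gamma^{-1}\Psi(\tau)e(\tau)/\eta$ sends the ball of radius $r_0$ into itself. At a Brouwer fixed point, $e(\tau)=0$. With $\Delta$ fixed, $\sigma$, $\dot\sigma$ and $e$ are all $O(\sqrt\delta)$. ∎
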